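# Linking Users Across Domains without Timestamps: Entropy Is Enough

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Accounts in two location datasets can be linked through visits that both recorded at the same place and time. Known guarantees for this attack rest on timestamps or on a particular model of mobility. We show that neither is needed.

We study $n$ independent users whose sequences of at most $N$ visits, over a fixed finite set of locations, follow an arbitrary known law. Each of two domains records each visit independently with a fixed positive probability, however small, and keeps only the order of its records. For every $h>0$, once $N\ge C\ln n$, a maximum weight matching with high probability makes no false link and links every user whose sequence has probability at most $e^{-hN}$. The constant $C$ does not depend on the law. For stationary ergodic mobility, logarithmically many visits therefore suffice to link almost all users if and only if the entropy rate is positive. The underlying theorem is that two independent outputs of a deletion channel share linear information for *every* input of linear entropy. The results are information-theoretic, and we do not estimate the constants.

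## 1. INTRODUCTION

A carrier, a bank and a photo-sharing service each see a small sample of the places a person goes. Riederer, Kim, Chaintreau, Korula and Lattanzi [19] showed how to reconcile such samples. They modeled visits as independent Poisson counts in space-time bins, scored coincidences by likelihood, and computed a maximum weight matching. They closed by asking about realistic patterns of mobility, and about whether the risk is special to location or has a more universal cause.

We take the hardest form of this question. Behavior is arbitrary, both domains miss most visits, and all timestamps have been erased. Can an unpredictable user remain unlinkable?

There are three obstacles. First, coincidences are no longer visible: the time of the $i$-th record is uncertain by about $\sqrt i$ visits. Second, known ways to realign sparse records use the fluctuations of letter counts in a random word, and a general source need not have such fluctuations. A user may visit the same places every day and vary only their order. Third, neither domain holds the full sequence, so there is no reference to align against.

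Our main ingredient is an induction on scales. Suppose the expectations of some local statistics, blurred over $\ell$ visits and known to precision $\tau$, nearly determine the trajectory. We show that their pairwise products do the same with blur $\ell^{9/4}$ and precision about $\tau^2$, unless the records already share much information. Since $9/4>2$, the blur eventually grows so large, relative to the precision needed, that two records can be compared directly.

Our contributions are as follows.

- **A linking guarantee for every mobility law** on a fixed finite set of locations, using $O(\ln n)$ visits and no timestamps (Theorem 1). For stationary ergodic mobility it gives an exact criterion (Corollary 1).
- **An entropy inequality for the deletion channel.** At any fixed deletion probability below one, linear input entropy forces linear information between two outputs, and hence between input and output (Theorem 2).
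- **A bound on what many domains learn.** For any prior on trajectories of length $N$, a number of sparse records independent of $N$ leaves at most $\varepsilon N$ entropy (Corollary 2).

Location is thus not special. The same conclusion holds for any sampled, ordered log of unpredictable behavior.

## 2. RELATED WORK

*Reconciliation.* Besides coincidence scores [19], users have been matched through histograms of their visits [14]. Database alignment theory expresses thresholds through information measures of the two records [8, 20], but does not say when those measures grow linearly. Bakirtas and Erkip [1] study matching under synchronization errors for specific source models, with one database observed in full.

*The deletion channel.* A record without timestamps is the output of a deletion channel. Specially designed inputs carry linear information at every deletion probability below one [13]. For uniformly random bits this was conjectured in [17] and proved in 2026 by Jeong and Pernice [11]. The order of the rate for i.i.d. inputs was then found in [7]. Theorem 2 extends positivity to all inputs of linear entropy, and to the smaller information between two outputs. For the binary symmetric channel, an input-output bound of this kind follows from Mrs. Gerber's lemma [22]. We know of no earlier one for deletions.

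*Trace reconstruction.* A random word can be recovered from subpolynomially many traces [10], and approximately from constantly many [5]. Arbitrary words can be recovered from quasipolynomially many [4, 16]. These results need either a random word or a growing number of traces.

We borrow several tools. Passing to a larger scale by multiplying local statistics is an idea of [4]. Recovering subword counts by analytic continuation follows [6]. Our clock weights adapt a generating function identity of [9, 15]. Reading a span from second moments is standard in learning mixtures [21], and rounding by exponential variables appears in [2]. What is new is an induction that gives up $o(N)$ entropy at each step and, in exchange, gains scale faster than it loses precision.

## 3. ORDER-BASED RECONCILIATION

### 3.1 Problem Formulation and Model

Let $\Sigma$ be a finite set of at least two locations. A user's *trajectory* is the word $X$ listing her visits in order. Domain $i\in\{1,2\}$ retains each visit with probability $p_i$, which we call its *rate*. All these choices are independent.

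The *records* $Y$ and $Y'$ are the two retained subsequences, without their positions. We see the records of $n$ users, with the accounts of the second domain in uniformly random order, and must match them.

### 3.2 Mobility Model and Assumptions

Trajectories of different users are independent with a common law $\mu$, known to the algorithm. We assume nothing about $\mu$. It may have long memory, be nonstationary, or mix many types of users.

We write $P$ for the law of one user's pair $(Y,Y')$ and $P_1,P_2$ for its marginals. Entropy $H$, mutual information $I$ and divergence $\mathrm{KL}$ are in nats.

## 4. ALGORITHM AND ANALYSIS

### 4.1 Algorithm

We keep the scheme of [19], with the score
$$\Lambda(y,y')=\frac{P(y,y')}{P_1(y)P_2(y')}.$$

> **Algorithm 1.** Give each pair of accounts, with records $y$ and $y'$, the weight $\ln\Lambda(y,y')-3\ln n$. Return a maximum weight matching among the edges of positive weight.

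For a hidden Markov trajectory of given length, dynamic programming computes $\Lambda$ in polynomial time. We make no claim about running time for general $\mu$.

**THEOREM 1.** *For every $\Sigma$ and $p,h>0$ there is a constant $C$ with the following property. Let $p_1,p_2\ge p$, $n\ge2$ and $N\ge C\ln n$, and let $\mu$ be any law on finite words. With probability at least $1-2/n$, Algorithm 1 makes no false link and links every user whose trajectory $x$ has length at most $N$ and satisfies $\mu(x)\le e^{-hN}$.*

### 4.2 Relation to Mutual Information

Theorem 1 follows from a statement about a single user.

**THEOREM 2.** *For every $\Sigma$ and $p,h>0$ there are $c>0$ and $N_0$ such that the following hold for $p_1,p_2\ge p$ and $N\ge N_0$.*

*(i) Every random $X\in\Sigma^N$ with $H(X)\ge hN$ satisfies $I(Y;Y')\ge cN$.*

*(ii) Let $\nu$ be a measure of mass at most one on words of length at most $N$, with $\nu(x)\le e^{-hN}$ for all $x$. Let $P_\nu$ be the induced measure on pairs of records. Then for all probability measures $\alpha,\beta$,*
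$$\sum_{y,y'}\sqrt{P_\nu(y,y')\alpha(y)\beta(y')}\le e^{-cN}.$$

PROOF OF THEOREM 1. A false pair has $\mathbb E\Lambda\le1$, so the probability that some false pair has $\Lambda>n^3$ is at most $1/n$.

Let $\nu$ be $\mu$ restricted to the trajectories described in the theorem. Since $P_\nu\le P$,
$$P_\nu(\Lambda\le n^3)\le n^{3/2}\sum\sqrt{P_\nu P_1P_2}\le n^{3/2}e^{-cN}\le n^{-2}$$
when $C$ is large. Take a union bound over users. Outside these events, the positive edges are all true pairs and include every required user. □

Revealing where a block of $b$ visits ends in a record costs only $\ln(b+1)$ nats. It is therefore enough to beat the logarithm.

**LEMMA 1.** *Fix $\Sigma$, $h>0$ and $p_1=p_2=p\in(0,1/2]$. For all large $N$, every random $X\in\Sigma^N$ with $H(X)\ge hN$ has $I(Y;Y')>\ln^2N$.*

PROOF OF THEOREM 2. Further thinning reduces information. Applied to both $P_\nu$ and $\alpha\otimes\beta$, it increases the sum in (ii). So assume $p_1=p_2=p\le1/2$. Let $U$ denote the retention coins of both domains, and $\pi$ their product law.

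*Claim.* For some $c>0$ and all large $N$, every joint law $Q$ of $(X,U)$ with $X\in\Sigma^N$, $H(X)\ge hN$ and $\mathrm{KL}(Q\|Q_X\otimes\pi)\le cN$ has $I(Y;Y')>cN$.

Put $a=h/(4\ln|\Sigma|)$. Fix $b$ so large that Lemma 1 holds at length $b$ with $h/2$ in place of $h$, and
$$\tfrac a2(\ln^2b-1)>2\ln(b+1)+1.$$
Split $X$ into $m=\lfloor N/b\rfloor$ blocks $X_j$ and a remainder. Let $U_j,Y_j,Y'_j$ be the coins and records of block $j$, and let $G_j=(Y_{<j},Y'_{<j})$. Revealing the lengths of the block records and using the chain rule gives
$$I(Y;Y')+2m\ln(b+1)\ge\sum_jI(Y_j;Y'_j\mid G_j).\tag{1}$$

Choose $j$ uniformly and condition on the value of $G_j$. Let $\lambda$ be the conditional law of $X_j$. Let $\delta$ be the divergence of the conditional law of $(X_j,U_j)$ from the product of $\lambda$ and the true coin law. The chain rule and convexity give $\mathbb E\delta\le cN/m\le2cb$.

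Also $I(X;U)\le cN$. So for $c\le h/8$ and large $N$,
$$\sum_jH(X_j\mid G_j)\ge\sum_jH(X_j\mid X_{<j},U)\ge\tfrac34hN.$$
Hence $H(\lambda)\ge hb/2$ with probability at least $a$.

By Lemma 1, Pinsker's inequality and uniform continuity of mutual information on a finite space, there is $\delta_0>0$ such that $H(\lambda)\ge hb/2$ and $\delta\le\delta_0$ force the conditional information to exceed $\ln^2b-1$. For small $c$, both conditions hold with probability at least $a/2$. Then (1) gives $I(Y;Y')>m\ge cN$. This proves the claim, and (i) follows.

For (ii), first let $\nu$ be a probability measure on $\Sigma^N$. Call the sum $S$, assume it is positive, and put $Q=\sqrt{P_\nu\alpha\beta}/S$. Then
$$\mathrm{KL}(Q\|P_\nu)+\mathrm{KL}(Q\|\alpha\otimes\beta)=-2\ln S=:t.$$
Extend $Q$ to $(X,U)$ using the original conditional law given the records. Under $Q$,
$$H(X)\ge hN-t,\qquad \mathrm{KL}(Q\|Q_X\otimes\pi)\le t,\qquad I(Y;Y')\le t.$$
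The claim, applied with $h/2$, shows that $t$ is at least a constant times $N$.

For general $\nu$, split by length into $N+1$ pieces and use subadditivity of the square root. A piece of mass at most $e^{-hN/2}$ contributes at most $e^{-hN/4}$. Any other piece, once normalized, has atoms of size at most $e^{-hN/2}$. Its length is then at least $hN/(2\ln|\Sigma|)$, and the previous case applies. Decreasing $c$ finishes the proof. □

### 4.3 Proof of Correctness

It remains to prove Lemma 1. Suppose instead that for infinitely many $N$ there is an $X\in\Sigma^N$ with
$$H(X)\ge hN,\qquad I(Y;Y')\le\ln^2N.\tag{H}$$
By data processing, (H) also holds at every rate below $p$.

Asymptotics are along this sequence. Implied constants may depend on fixed parameters, but not on $N$ or on the law of $X$. A quantity is *negligible* if it is $O(N^{-A})$ for every fixed $A$, uniformly over words and positions.

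Place the positions on the cycle $\mathbb Z_N$. We write $|\cdot|$ for Hilbert space norms, including the Frobenius norm, and $\|g\|^2=N^{-1}\sum_s|g(s)|^2$ for functions on the cycle. Fix a smooth even probability density $\kappa$ that is positive on $(-1,1)$ and zero elsewhere. Let $\kappa_\ell(t)=\kappa(t/\ell)/\ell$.

A *probe* of scale $\ell$ and rate $r$ is a map $f$ from $\Sigma^\ell$ to the unit ball of a real Hilbert space, used as follows. Retain each position of a word $x$ with probability $r$. If $u$ is retained and the next $\ell$ retained letters lie within distance $2\ell/r$, let $f_u$ be $f$ applied to those letters. Otherwise let $f_u=0$. The distance condition fails with negligible probability. Define
$$v(s)=\sum_u\kappa_\ell(s-u)f_u,\qquad V_x(s)=\mathbb E\,v(s).$$
Then $|v(s)|=O(1)$. Moreover $v(s)$ depends only on the letters and coins in a fixed interval around $s$ of fewer than $D=\lceil5\ell/r\rceil$ positions.

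We say that a probe has *cost* $e$ if, uniformly over random words $X'\in\Sigma^N$ jointly distributed with $X$,
$$\mathbb E\|V_X-V_{X'}\|^2\le N^{-e}\quad\Longrightarrow\quad H(X\mid X')\le hN/2+o(N).$$
A probe of cost $e$ also has every larger cost.

**LEMMA 2.** *There is $\Gamma=\Gamma(\Sigma,p,h)$ such that, for every fixed $a\in(0,2/3]$, some probe of scale $\lfloor N^a\rfloor$ and rate $p/2$ has cost $\Gamma a$.*

**LEMMA 3.** *Assume (H). Fix $0<r<r'\le p$, $0<a\le8/27$, $0<\gamma<a/20$ and $e>0$. If a probe of scale $\lfloor N^a\rfloor$ and rate $r$ has cost $e$, then some probe of scale $\lfloor N^{9a/4}\rfloor$ and rate $r'$ has cost $2e+5\gamma$.*

These two lemmas are proved in the appendix.

**LEMMA 4.** *Under (H), no probe of scale $\ell=\lfloor N^{2/3}\rfloor$ and rate $p$ has cost $1/7$.*

PROOF. Form $\hat v(Y)$ like $v$, but place the $i$-th retained letter at $i/p$ modulo $N$ and ignore the distance condition. By Doob's inequality, the largest placement error has mean $O(\sqrt N)$. Since $\kappa_\ell$ is $O(\ell^{-2})$-Lipschitz,
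$$\mathbb E\|v-\hat v(Y)\|=O(\sqrt N/\ell)=O(N^{-1/6}).\tag{2}$$
Both functions are bounded. Two records are independent given their trajectory, so
$$\mathbb E\langle\hat v(Y),\hat v(Y')\rangle=\mathbb E\|V_X\|^2+O(N^{-1/6}).\tag{3}$$

Now forget the trajectory that produced $(Y,Y')$. Draw a trajectory $X$ and its coins from the posterior given $Y$. Independently draw $X'$ and its coins from the posterior given $Y'$. Each of the two draws has the original law. Their joint law has divergence $I(Y;Y')\le\ln^2N$ from the product law. In particular,
$$H(X\mid X')\ge hN-\ln^2N.\tag{4}$$

Let $v,v'$ come from these draws, and put $Z=\langle v,v'\rangle-\langle V_X,V_{X'}\rangle$. Under the product law and given $X,X'$, the variable $Z$ is centered. It depends on $O(N/\ell)$ independent blocks of coins, each of which changes it by $O(\ell/N)$. Thus $\ln\mathbb Ee^{tZ}=O(t^2\ell/N)$ under that law.

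The variational formula for divergence now gives $\mathbb EZ=O(N^{-1/6}\ln N)$ under the joint law. Together with (2) and (3), this yields
$$\mathbb E\|V_X-V_{X'}\|^2=O(N^{-1/6}\ln N).$$
By (4), the probe does not have cost $1/7$. □

PROOF OF LEMMA 1. Choose $K$ with $\frac23\Gamma(8/9)^K<1/14$. Put $a_k=\frac23(4/9)^{K-k}$, and choose rates $p/2=r_0<\dots<r_K=p$. Choose $\gamma\in(0,a_0/20)$ with $5\gamma2^K<1/14$.

Start from Lemma 2 at $a_0$ and apply Lemma 3 $K$ times. The result is a probe of scale $\lfloor N^{2/3}\rfloor$, rate $p$ and cost at most
$$2^K(\Gamma a_0+5\gamma)<1/7.$$
This contradicts Lemma 4. □

## 5. COMPARISON AND CASE STUDIES

**Poisson mobility.** Take the model of [19] with fixed rates that are constant in time and positive on at least two locations. A trajectory has $\mathrm{Poisson}(T)$ i.i.d. letters. Its length lies in $[T/2,2T]$ except with probability $e^{-\Omega(T)}$, and every such word has probability $e^{-\Omega(T)}$. By Theorem 1, all users are linked with high probability, without timestamps, once $T$ is a large enough multiple of $\ln n$.

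Histograms cannot achieve this. With $O(\ln n)$ visits they take only polylogarithmically many values.

**Stationary mobility.** Here the criterion is exact.

**COROLLARY 1.** *Let each trajectory be the first $N$ letters of a fixed stationary ergodic process on $\Sigma$, and fix $p_1,p_2>0$. If the entropy rate is positive, then for some $C$ and $N=\lceil C\ln n\rceil$, Algorithm 1 correctly links $n-o(n)$ users with high probability. If it is zero and $N=O(\ln n)$, every algorithm correctly links $o(n)$ users in expectation.*

PROOF. The first part follows from Theorem 1 and the Shannon–McMillan theorem.

For the second, $H(X)=o(\ln n)$, so $\mu(X)\ge n^{-1/2}$ with probability $1-o(1)$ by Markov's inequality. Reveal the trajectory behind every account. Among users sharing a trajectory the true matching is then uniform, so at most one of them is linked correctly in expectation. At most $\sqrt n$ words have $\mu(x)\ge n^{-1/2}$. □

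**Many domains.** Theorem 2 also limits what stays hidden once records are linked.

**COROLLARY 2.** *For every $\Sigma$ and $p,\varepsilon>0$ there is $m$ such that, for all large $N$ and every law of $X\in\Sigma^N$, independent records at rate $p$ satisfy $H(X\mid Y^1,\dots,Y^m)\le\varepsilon N$.*

PROOF. While the conditional entropy exceeds $\varepsilon N$, the posterior has entropy at least $\varepsilon N/2$ with probability at least $\varepsilon/(2\ln|\Sigma|)$. Apply Theorem 2(i) to that posterior, and use $I(X;Y)\ge I(Y;Y')$. The next record lowers the conditional entropy by a fixed multiple of $N$. This can happen only boundedly often. □

## 6. CONCLUSION

Against an attacker who knows the mobility law, erasing timestamps and sampling at a small fixed rate do not protect behavior of positive entropy rate. The number of visits needed to link it stays logarithmic in the population, however the behavior is structured.

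Our constants come from a bounded but long induction and should not be read as practical estimates. Their true dependence on $h$ and $p$ is open. So is the question of whether one efficient algorithm, ignorant of $\mu$, can give the same guarantee.

## 8. APPENDIX

### 8.1 Proof of Lemma 2

Let $\ell=\lfloor N^a\rfloor$, $r=p/2$, $k=\lceil(4/h)\ln\ell\rceil$ and $J=[1-r,1-r/2]$. For $y\in\Sigma^\ell$ and $z\in J$, keep each letter of $y$ with probability $(1-z)/r$. Let $f(y)(z)\in\mathbb R^{\Sigma^k}$ be the subprobability law of the first $k$ kept letters. This defines a probe with values in $L^2(J;\mathbb R^{\Sigma^k})$, where $J$ carries normalized Lebesgue measure.

Up to negligible error, the $z$-component of $V_x$ is $r\,\kappa_\ell*F_{x,z}$, where
$$F_{x,z}(u)=\sum_{u<s_1<\dots<s_k}(1-z)^kz^{s_k-u-k}\,\mathbf e_{x_{s_1}\cdots x_{s_k}}.$$
Here $x$ is extended periodically and $\mathbf e_w$ is the basis vector of the word $w$. This series is holomorphic for $|z|<1$, with norm at most $(2/(1-|z|))^k$. At $z=0$ it is the basis vector of the $k$ letters following $u$.

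Suppose $\mathbb E\|V_X-V_{X'}\|^2\le N^{-\Gamma a}\le\ell^{-\Gamma}$. Put
$$g(z)=\mathbb E\|\kappa_\ell*(F_{X,z}-F_{X',z})\|^2.$$
On the disc $|z|\le1-r/4$ we have $g\le\ell^B$, with $B$ depending only on $p$ and $h$. By Cauchy's estimate, $g$ is $O(\ell^B)$-Lipschitz on $J$. Its mean on $J$ is $O(\ell^{-\Gamma})$, so $\sup_Jg=O(\ell^{(B-\Gamma)/2})$.

The function $\ln g$ is subharmonic, since $g$ is the squared norm of a holomorphic function. Its value at $0$ is therefore at most the harmonic average of its boundary values on the disc slit along $J$ (the two-constants theorem [18]). The slit has positive harmonic measure, depending only on $p$. Hence $g(0)\le\ell^{-3}$ for a suitable $\Gamma$ independent of $a$.

Call $u$ *missing* if the $k$ letters after $u$ in $X$ do not occur in $X'$ after any position within distance $\ell$ of $u$. At such a $u$, one coordinate of $\kappa_\ell*(F_{X,0}-F_{X',0})$ is at least $\kappa(0)/\ell$. So the expected number of missing positions is $O(N\ell^2g(0))=O(N/\ell)$.

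Cover $X$ by $\lceil N/k\rceil$ words of length $k$. Describe each by its offset in $X'$, or spell it out if it is missing. This gives
$$H(X\mid X')\le\lceil N/k\rceil\ln(2\ell+2)+O(Nk/\ell)\le hN/2.\qquad\square$$

### 8.2 Estimating Products without Timestamps

Use the parameters of Lemma 3, and let $f$ be a probe of scale $\ell=\lfloor N^a\rfloor$ and rate $r$. Set
$$R=\lfloor N^{9a/4}\rfloor,\qquad L=\lfloor\sqrt\ell\rfloor,\qquad \rho=N^\gamma\sqrt{\ell/R},\qquad w_0(t)=\kappa_{R/4}(t-R/2).$$
For $0\le g\le L$, define
$$C_{x,g}(s)=\sum_tw_0(t-s)\,V_x(t)\otimes V_x(t+gD).$$
Let $C_x=L^{-1/2}(C_{x,1},\dots,C_{x,L})$. The term $g=0$ is left out because a single record gives no second independent look at the same visits.

**LEMMA 5.** *There is a map $\hat c$ on $\Sigma^R$, with $|\hat c|=O(1)$, having the following property. For any $x$ and $s$, apply it to the first $R$ letters retained after $s$ at rate $r'$. Then both $|\mathbb E\hat c-C_x(s)|$ and $\Pr(|\hat c-C_x(s)|>\rho)$ are negligible.*

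PROOF. Take $s=0$. We use Burkholder's inequality [3] in this form: Hilbert-valued martingale differences $\xi_j$ satisfy
$$\Big\|\sum_j\xi_j\Big\|_{L^m}\le C_m\Big(\sum_j\|\xi_j\|_{L^m}^2\Big)^{1/2},\qquad m\ge2.\tag{5}$$

Label each retained letter as *content* with probability $r/r'$, and as a *tick* otherwise. Content letters form a record at rate $r$, from which we define $f_u$ and $v$. Given the content positions, every other position is a tick independently with probability $\sigma=(r'-r)/(1-r)$.

*An estimator that knows positions.* Let
$$c_g=\sum_tw_0(t)\,v(t)\otimes v(t+gD),\qquad 1\le g\le L.$$
The two factors are independent, so $\mathbb Ec_g=C_{x,g}(0)$. Each of $O(R/\ell)$ blocks of $\ell$ coins changes $c_g$ by $O(\ell/R)$. By (5),
$$\|c_g-C_{x,g}(0)\|_{L^m}=O_m\big(\sqrt{\ell/R}\big).\tag{6}$$
Expanding $v$ gives $c_g=\sum_{u,u'}K_g(u,u'-u)\,f_u\otimes f_{u'}$, where
$$K_g(u,\Delta)=\sum_{j\in\mathbb Z}w_0(u+j)\,\kappa_\ell(j)\,\kappa_\ell(j+gD-\Delta).$$
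This kernel is smooth on $\mathbb R^2$ and is supported in $R/5<u<4R/5$, $|\Delta-gD|\le2\ell$. Its $(i,j)$-th partial derivative is $O_{i,j}(R^{-1-i}\ell^{-1-j})$. Hence
$$K_g(u,\Delta)=\iint k_g(\Theta,\theta)\,e^{i\Theta u+i\theta\Delta}\,d\Theta\,d\theta,$$
where for every fixed $j$,
$$\iint|k_g|\,(1+R|\Theta|+\ell|\theta|)^j\,d\Theta\,d\theta=O_j\big(1/(R\ell)\big).\tag{7}$$
Put $G=2LD$, which has order $\ell^{3/2}$. By (7), restricting the integral to
$$\Omega=\{|\Theta|\le R^{-1/2},\ |\theta|\le G^{-1/2}\}$$
causes negligible error.

*The clock.* For an interval $I$ of positions, let $W_\theta(I)$ be the product of $e^{i\theta}$ for each content letter in $I$ and $1+(e^{i\theta}-1)/\sigma$ for each tick in $I$.

Condition on the content positions. Then $W_\theta(I)e^{-i\theta|I|}$ is a product of $|I|$ independent factors of mean one, each equal to $1+O(|\theta|)$. Each factor has $m$-th absolute moment $1+O_m(\theta^2)$. If $\theta^2|I|\le1$, the partial products therefore have bounded moments, and (5) gives
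$$\mathbb EW_\theta(I)=e^{i\theta|I|},\qquad \|W_\theta(I)-e^{i\theta|I|}\|_{L^m}=O_m\big(|\theta|\sqrt{|I|}\big).\tag{8}$$

*An estimator that does not know positions.* Rank the content letters after $0$ in order. Let $\mathcal P_g$ consist of the pairs $(u,u')$ in which $u$ has rank at most $0.9rR$ and the rank of $u'$ exceeds it by $rgD\pm3\ell$. There are $O(R\ell)$ such pairs. Define
$$c_g^*=\sum_{(u,u')\in\mathcal P_g}f_u\otimes f_{u'}\iint_\Omega k_g(\Theta,\theta)\,W_\Theta((0,u])\,W_\theta((u,u'])\,d\Theta\,d\theta.$$
Here we ignore the distance condition in $f_u$, and drop any term that needs more than the first $R$ retained letters. Thus $c_g^*$ is computed from the labeled record alone.

Call the content positions *typical* if every subinterval of $(0,R]$ of length $k$ contains $rk\pm(k^{0.6}+\ell^{0.6})$ of them. By Hoeffding's inequality this fails with negligible probability. In the typical case:

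- no term is dropped, and all the distance conditions involved hold;
- $\mathcal P_g$ contains every content pair in the support of $K_g$;
- every pair in $\mathcal P_g$ has $u<u'\le R$ and $u'-u\le G$.

Condition on typical content positions. The two clock intervals are disjoint, so by (8) the mean of $c_g^*$ is $c_g$ up to negligible error. To bound the deviation, write
$$W_\Theta W_\theta-e^{i\Theta u+i\theta(u'-u)}=(W_\Theta-e^{i\Theta u})\,W_\theta+e^{i\Theta u}\,(W_\theta-e^{i\theta(u'-u)}).$$
By (7), (8) and the triangle inequality, the first term contributes $O_m(R^{-1/2})$ in $L^m$.

For the second term, group the values of $u$ into $O(R/G)$ intervals of length $G$. Each group contributes a centered variable of $L^m$ norm $O_m\big((G/R)\sqrt G/\ell\big)$. Groups whose indices have the same parity use disjoint sets of ticks. By (5), their total is
$$O_m\big(G/(\ell\sqrt R)\big)=O_m\big(\sqrt{\ell/R}\big).$$

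Finally, take the real part of $L^{-1/2}(c_1^*,\dots,c_L^*)$. Project it onto a ball whose radius exceeds by one the uniform bound on $|L^{-1/2}(c_1,\dots,c_L)|$. By the moment bounds, this changes the conditional mean negligibly in the typical case. It also makes the atypical case contribute negligibly.

Let $\hat c$ be the average of the result over the labels. It has the required mean. By (6) and Jensen's inequality, it lies within $O_m(\sqrt{\ell/R})$ of $C_x(0)$ in every $L^m$. Markov's inequality gives the tail bound. □

### 8.3 Proof of Lemma 3

**Preparations.** The maps $f$ and $(x,s)\mapsto V_x(s)$ take $e^{O(\ell)}$ values. By the Johnson–Lindenstrauss lemma [12], some linear map into $\mathbb R^d$, with $d=O(\ell)$, multiplies all distances among these values and $0$ by factors in $[1/2,1]$. Compose $f$ with this map. The implication defining cost $e$ still holds, with $N^{-e}/4$ in place of $N^{-e}$. We apply Section 8.2 to this probe.

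Fix a large constant $A$. If $|\phi|=O(1)$ and $\lambda\in\{\ell,R\}$, the $j$-th derivative of $\kappa_\lambda*\phi$ is $O_j(\lambda^{-j})$. Its Taylor polynomials of degree $\lceil A/\gamma\rceil$, on pieces of length $\lambda N^{-\gamma}$, therefore have error $O(N^{-A})$. On an arc of length $b$, up to this error:

- **(S1)** the values of $\kappa_\lambda*\phi$ lie in a subspace of dimension $O(N^\gamma\lceil b/\lambda\rceil)$;
- **(S2)** each real coordinate of $\kappa_\lambda*\phi$ is described by $O(N^{2\gamma}\lceil b/\lambda\rceil)$ bits.

Below, these errors are only multiplied by fixed powers of $N$. We take $A$ large in terms of $e$ and omit them, along with negligible errors.

**Step 1: the new probe.** We want to magnify $\hat c$ by about $1/\rho$ and keep it bounded. Hypothesis (H) supplies a small codebook of centers to subtract.

For a record $Y$ at rate $r'$, let $S(Y)$ be the set of values of $\hat c$ on its cyclic windows of length $R$. By Lemma 5, except with negligible probability, $S(Y)$ is within Hausdorff distance $\rho$ of $\{C_X(s):s\in\mathbb Z_N\}$. Call two records *close* if their sets are within Hausdorff distance $2\rho$. Then $Y$ and $Y'$ are close with probability $1-o(1)$.

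Let $q(y)$ be the probability that an independent user's record is close to $y$. Consider the event that $Y,Y'$ are close and $q(Y)<e^{-\ln^3N}$. Under the product of the marginals it has probability at most $e^{-\ln^3N}$. By (H) and data processing, its true probability is at most
$$(\ln^2N+\ln2)/\ln^3N=o(1).$$
So $q(Y)\ge e^{-\ln^3N}$ with probability $1-o(1)$.

Take the union of the sets $S(\cdot)$ of $\lceil Ne^{\ln^3N}\rceil$ independent users' records. Some realization is a set $\mathcal Z$ with $\ln|\mathcal Z|=O(\ln^3N)$ such that, with probability $1-o(1)$,
$$\operatorname{dist}(C_X(s),\mathcal Z)\le3\rho\quad\text{for all }s.\tag{9}$$

Give each $z\in\mathcal Z$ an independent standard exponential variable $T_z$. Let $z(c)$ minimize $T_z\exp(|c-z|/\rho)$, with ties broken in a fixed order.

Fix a point $c_0$ and put $\omega_z=\exp(-|c_0-z|/\rho)$. If $z=z(c)$ for some $c$ within $2\rho$ of $c_0$, then
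$$T_z/\omega_z\le\exp(4)\min_{z'\ne z}T_{z'}/\omega_{z'}.$$
This has probability at most $\exp(4)\,\omega_z/\sum_{z'}\omega_{z'}$. So the expected number of such $z$ is $O(1)$.

Partition the cycle into $O(N/R)$ arcs of length at most $R$. For a word $x$, the *candidates* of an arc are the points $z(c)$ with $|c-C_x(u)|\le\rho$ for some $u$ within distance $R$ of the arc. Since $C_x$ is $O(1/R)$-Lipschitz, these $c$ lie in $O(1/\rho)$ balls of radius $2\rho$. The number of candidates, summed over arcs, thus has expectation $O(N/(R\rho))$.

With probability at least $4/5$, every $T_z$ lies in $[1/(10|\mathcal Z|),10|\mathcal Z|]$. Fix values in this range for which the expectation over $X$ of the candidate count is still $O(N/(R\rho))$. Call $x$ *good* if it satisfies (9) and its candidate count is at most $N\ln N/(R\rho)$. Then $X$ is good with probability $1-o(1)$.

For good $x$ and $|c-C_x(u)|\le\rho$,
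$$|c-z(c)|\le4\rho+\rho\ln(100|\mathcal Z|^2)\le\rho_1:=\rho\ln^4N.$$
Define the new probe, of scale $R$ and rate $r'$, as the projection of $(\hat c-z(\hat c))/\rho_1$ onto the unit ball. Write $V'_x$ for its mean function. For good $x$, Lemma 5 gives
$$\kappa_R*C_x=\frac{\rho_1}{r'}V'_x+\sum_z(\kappa_R*\pi_{x,z})\,z.\tag{10}$$
Here $\pi_{x,z}(u)$ is the probability that the estimate after $u$ is within $\rho$ of $C_x(u)$ and is assigned to $z$. On each arc, only candidates contribute to the sum.

It remains to bound the cost. Suppose
$$\mathbb E\|V'_X-V'_{X'}\|^2\le N^{-2e-5\gamma}.$$
We will recover $V_X$ from $X'$ and *advice*, meaning a description computed from $(X,X')$ whose expected length is $o(N)$ bits. If $X$ is not good, the advice is $X$ itself, and all estimates below are taken to be exact.

**Step 2: recovering the products.** For good $X$, the advice lists the candidates of each arc and describes their coefficients in (10). By (S2), this takes $O(N^{1+3\gamma}/(R\rho))=o(N)$ bits.

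The advice also describes the missing term $\kappa_R*C_{X,0}$. It has only $d^2=O(\ell^2)$ coordinates, so this takes
$$O(N^{1+2\gamma}\ell^2/R)=O(N^{1+2\gamma-a/4})=o(N)$$
bits.

Put $B_{x,g}=\kappa_R*C_{x,g}$. Substituting $V'_{X'}$ for $V'_X$ in (10) now gives estimates of $B_{X,0},\dots,B_{X,L}$. Let $X''$ be a word whose functions $B_{X'',g}$ are nearest to these estimates in summed squared norm. The triangle inequality gives
$$\mathbb E\,\frac1L\sum_{g=0}^L\|B_{X,g}-B_{X'',g}\|^2=O(\delta^2),\qquad \delta:=\rho_1N^{-e-5\gamma/2}.\tag{11}$$

**Step 3: recovering the old probe.** Let $w=\kappa_R*w_0$. It is nonnegative, has total mass $O(1)$, is supported on $O(R)$ positions, and is at least a constant times $1/R$ on $[0,R]$. Define
$$\Phi_x(t)=L^{-1/2}\big(V_x(t+jD)\big)_{0\le j<L},\qquad M_x(s)=\sum_tw(t-s)\,\Phi_x(t)\otimes\Phi_x(t).$$
For $i\le j$, block $(i,j)$ of the symmetric matrix $M_x(s)$ equals $L^{-1}B_{x,j-i}(s+iD)$. So (11) gives
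$$\mathbb E\|M_X-M_{X''}\|^2=O(\delta^2).$$

By (S1), the vectors $\Phi_x(t)$ appearing in $M_x(s)$ lie in a subspace $E_x(s)$ of dimension at most $k=O(N^\gamma R/\ell)$. Let $Q_s$ project onto the orthogonal complement of $E_{X''}(s)$. Then $Q_sM_{X''}(s)Q_s=0$, and $Q_sM_X(s)Q_s$ has rank at most $k$. Therefore
$$\sum_tw(t-s)|Q_s\Phi_X(t)|^2=\operatorname{tr}\big(Q_sM_X(s)Q_s\big)\le\sqrt k\,|M_X(s)-M_{X''}(s)|.\tag{12}$$

For a position $t_0$, put
$$\eta(t_0)=\min_s\frac1D\sum_{t=t_0}^{t_0+D-1}|Q_s\Phi_X(t)|^2.$$
Bound this minimum by the average over $s\in[t_0-R/2,t_0]$, and apply (12). This gives
$$\mathbb E\,\frac1N\sum_{t_0}\eta(t_0)=O(\sqrt k\,\delta)=O(N^{-e-\gamma}\ln^4N)=o(N^{-e}).\tag{13}$$

Cover the cycle by $\lceil N/(LD)\rceil$ consecutive arcs $[t_0,t_0+LD)$. The advice specifies a starting point for which the average of $\eta(t_0)$ over these arcs is at most its average over the cycle.

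For each arc, the advice gives the minimizing $s$. It also describes the projection of $\Phi_X(t)$ onto the known subspace $E_{X''}(s)$, for $t_0\le t<t_0+D$. These $D$ vectors $\Phi_X(t)$ list every value of $V_X$ on the arc. So we obtain $V_X$ there with mean squared error $\eta(t_0)$.

By (S2), each arc takes $O(kN^{2\gamma})$ bits. The total is
$$O\Big(\frac N{\ell^{3/2}}\cdot\frac R\ell\,N^{3\gamma}\Big)=O(N^{1+3\gamma-a/4})=o(N).$$

Let $X^\dagger$ be a word for which $V_{X^\dagger}$ is nearest to the resulting estimate. By (13), $\mathbb E\|V_X-V_{X^\dagger}\|^2=o(N^{-e})$. The cost of the old probe then gives $H(X\mid X^\dagger)\le hN/2+o(N)$. Since $X^\dagger$ is determined by $X'$ and the advice,
$$H(X\mid X')\le H(\text{advice})+H(X\mid X^\dagger)\le hN/2+o(N).$$
All bounds are uniform in $X'$, so the new probe has cost $2e+5\gamma$. □
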